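\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\title{A Zeroth-Order Method for Decentralized Stochastic Non-convex\\ Optimization with Optimal Tolerance to Inexact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ smooth non-convex stochastic functions on $\R^d$ over a network whose nodes observe only function values. Chen, Chen and Wei proved that $\cO(dn^{-1}\epsilon^{-3})$ exact values per node suffice to find an $\epsilon$-stationary point. We give a multi-radius method, DZOMR, that keeps this complexity when an adaptive adversary changes every value by up to
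\[
\delta\asymp\epsilon^2\min\Big\{1,\sqrt{\log(1/\epsilon)/d}\Big\}.
\]
We also prove that, in every dimension, no algorithm with this complexity tolerates errors of larger order. More generally, with $T$ queries per node, errors of size $\delta$ add only a term of order $\delta\sqrt{1+d/\log(nT/d)}$ to the mean squared gradient norm, and this term is unavoidable. The method evaluates each sample at most four times and needs no further assumption on the objective.
\end{abstract}

\section{Introduction}
In many control and learning tasks, a group of agents must tune a common parameter without a central server. The agents are the nodes $1,\dots,n$ of a connected graph, and messages travel only along its edges. Their goal is to solve
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi}F_i(x;\xi),
\end{equation}
where only node $i$ can sample $F_i$. Since $f$ may be non-convex, one looks for a point with $\E\|\nabla f(x)\|^2\le\epsilon^2$.

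When stochastic gradients are available and the sample functions are smooth, the recursive estimators SPIDER \cite{spider} and STORM \cite{storm} reduce the cost from order $\epsilon^{-4}$ to order $\epsilon^{-3}$. Xin, Khan and Kar \cite{xin} obtain $\cO(n^{-1}\epsilon^{-3})$ gradients per node over a network. Chen, Wei and Luo \cite{cwl} refine the dependence on the local variances and use $\tilde\cO(\epsilon^{-2})$ communication rounds.

With function values alone, Yi et al.\ \cite{yi} need $\cO(dn^{-1}\epsilon^{-4})$ queries per node. Chen, Chen and Wei \cite{ccw} lower this to $\cO(dn^{-1}\epsilon^{-3})$ with their method DZOVR, which is the work closest to ours. To our knowledge this remains the best order for general $d$. Variance reduction has since been developed for deterministic and finite-sum network problems \cite{mu,zhangtang}. Xia and Yuan \cite{xia} show that $\Omega(d\epsilon^{-4})$ values are needed in high dimension when only the mean function is smooth.

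The theorem of \cite{ccw} assumes that $F_i(x;\xi)$ is returned exactly. Black boxes round their outputs and stop their inner solvers early, and finite differences amplify the resulting errors. If each value is wrong by at most $\delta$, coordinate differences estimate the gradient of an $L$-smooth function to accuracy $\cO(\sqrt{dL\delta})$ \cite{berahas}, which allows $\delta\asymp\epsilon^2/(Ld)$. In the convex setting, Risteski and Li \cite{risteski} use the fact that averaging over a sphere of radius $r$ leaves a gradient error of only $\cO(\sqrt d\,\delta/r)$. Combined with mini-batch gradient descent, this allows $\delta\asymp\epsilon^2/(L\sqrt d)$, at the slower rate $\epsilon^{-4}$. For functions with a Lipschitz Hessian, Jin et al.\ \cite{jin} determine, up to logarithms, the error level at which second-order stationary points can be found in polynomial time.

Recursive variance reduction is more fragile than these methods, because it adds up many finite differences and their errors need not cancel. This paper determines, up to a constant factor, how large the errors can be before the complexity of \cite{ccw} is lost.

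\begin{table}[h]
\centering
\caption{Queries per node and tolerated errors, for small $\epsilon$ and fixed problem constants. ``Exact'' means that the cited analysis assumes $\delta=0$. The second row is a folklore consequence of the smoothing bound in \cite{risteski}.}\label{tab}
\vspace{6pt}
\renewcommand\arraystretch{1.35}
\begin{tabular}{lccc}
\hline
Method & Stochastic & Sampling complexity & Tolerated error $\delta$\\
\hline
Coordinate differences \cite{berahas} & No & $\cO(d\epsilon^{-2})$ & $\epsilon^2/d$\\
Smoothing with mini-batches & Yes & $\cO(dn^{-1}\epsilon^{-4})$ & $\epsilon^2/\sqrt d$\\
Yi et al.\ \cite{yi} & Yes & $\cO(dn^{-1}\epsilon^{-4})$ & Exact\\
DZOVR \cite{ccw} & Yes & $\cO(dn^{-1}\epsilon^{-3})$ & Exact\\
\textbf{DZOMR} & Yes & $\cO(dn^{-1}\epsilon^{-3})$ & $\epsilon^2\min\{1,\sqrt{\log(1/\epsilon)/d}\}$\\
Any method (Theorem \ref{thm:lower}) & Either & $dn^{-1}\epsilon^{-\cO(1)}$ & At most the order above\\
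\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We extend the $\cO(dn^{-1}\epsilon^{-3})$ guarantee of \cite{ccw} to adversarially inexact values (Theorem \ref{thm:main}). The stationarity measure and the four evaluations per sample are unchanged, and our assumptions follow from theirs. The errors enter the complexity only through an additive term. Table \ref{tab} gives a comparison.
\item We prove a matching lower bound on the effect of the errors, for all randomized algorithms and all dimensions (Theorem \ref{thm:lower}). Thus the tolerance in Table \ref{tab} is optimal, including its logarithm. We are not aware of an earlier sharp bound of this kind even for one node and a deterministic objective.
\end{itemize}
We do not lower the exponent $3$. The improvement is that the same rate holds for a weaker oracle, up to the largest error level at which this is possible.

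\subsection{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. The unit ball and sphere of $\R^d$ are $\mathbb B^d$ and $\mathbb S_{d-1}$, and $\mathcal U$ denotes a uniform distribution. For local vectors $x_1,\dots,x_n$, we write $x\in\R^{nd}$ for their concatenation, $\bar x$ for their mean, and $x_\perp=x-1_n\otimes\bar x$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For integers $k,j\ge0$, put $k_j=2^j\lfloor k/2^j\rfloor$.

\subsection{Outline}
Section \ref{sec:main} describes DZOMR and states its guarantee. Section \ref{sec:lower} states the lower bound, and Section \ref{sec:end} lists what remains open. The proofs of both theorems are in the appendices.

\section{Main Results}\label{sec:main}
\subsection{Preliminaries}
\textbf{Inexact oracle.} Node $i$ can draw independent samples $\xi$ from its own distribution. A query at $x$ returns a number $\tilde F_i(x;\xi)$ with
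\begin{equation}\label{oracle}
|\tilde F_i(x;\xi)-F_i(x;\xi)|\le\delta .
\end{equation}
The error may depend on the problem, on the whole history, and on all random draws of the current iteration at all nodes. A repeated query may receive a different answer. We require only that the adversary cannot foresee later iterations. Formally, if $\cF_k$ is generated by all draws and replies before iteration $k$, then the draws of iteration $k$ are independent of $\cF_k$.

\textbf{Zeroth-order estimators.} For a function $h$ and a radius $r>0$, let
\[
D_rh(x;u)=\frac{h(x+ru)-h(x-ru)}{2r},\qquad h_r(x)=\E_{v\sim\mathcal U(\mathbb B^d)}h(x+rv).
\]
We write $D_rF_i(x;u,\xi)$ when $h=F_i(\cdot\,;\xi)$. A \emph{block} $\cB$ consists of a uniformly random orthonormal basis $u_1,\dots,u_d$ and $d$ independent samples $\xi_1,\dots,\xi_d$; orthogonal directions were used earlier in \cite{kozak}. Define
\[
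\hat\nabla_i(x,r;\cB)=\sum_{l=1}^d D_rF_i(x;u_l,\xi_l)\,u_l .
\]
The symbols $\tilde D_r$ and $\tilde\nabla_i$ denote the same expressions computed from the replies. The estimator $\hat\nabla_i$ is unbiased for $\nabla f_{i,r}(x)$, which is within $Lr$ of $\nabla f_i(x)$. The oracle errors move it by at most $\sqrt d\,\delta/r$.

\textbf{Variance reduction with several radii.} A small radius magnifies the oracle errors, and a large one biases the gradient. We use radii $r_0<\dots<r_J$ together, through the identity
\begin{equation}\label{telescope}
\nabla f_{i,r_0}(x_i^k)=\sum_{j=0}^{J-1}\Big(\nabla f_{i,r_j}(x_i^{k_j})-\nabla f_{i,r_{j+1}}(x_i^{k_{j+1}})\Big)+\nabla f_{i,r_J}(x_i^{k_J}).
\end{equation}
Term $j$ changes only once in $2^j$ iterations. The radii grow geometrically, so the oracle errors form a convergent series, while the biases of the large radii cancel. Dyadic variance reduction in time appears in private optimization \cite{asi,arora}, and telescoping over a discretization parameter is the multilevel Monte Carlo principle \cite{giles}. Here the two are coupled to stop the errors from accumulating.

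\textbf{Removing the last bias.} Once $\delta\gg\epsilon^2/(L\sqrt d)$, even $r_0$ has to be much larger than $\epsilon/L$. We then estimate $\nabla f_i-\nabla f_{i,r_0}$ separately. Among $M$ random directions, some have correlation about $\sqrt{\log(M/d)/d}$ with any given unit vector, a phenomenon familiar from the geometry of polytopes \cite{gluskin}. An $\ell_p$ regression with large $p$ exploits those directions. This step is expensive, but its cost does not involve the sampling noise, because $\nabla F_i(x;\xi)-\nabla F_i(x+r_0v;\xi)$ is small for every sample.

\subsection{Algorithm}
All nodes start at $\bar x^0$. Let $G^2\ge\frac1n\sum_i\|\nabla f_i(\bar x^0)\|^2$; this bound affects only a logarithm in the number of rounds. The quantities $W,\rho,L,\Delta,\sigma,\kappa$ are defined in Section \ref{sec:conv}, and $a,c_0\in(0,\frac12]$ are absolute constants. Set
\begin{gather*}
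\gamma=c_0\epsilon,\qquad t=\frac\gamma L,\qquad \tau=\max\Big\{1,\frac{\sqrt d\,L\delta}{\gamma^2}\Big\},\qquad r_j=2^{j/4}\tau t,\qquad q=\min\Big\{1,\frac{\tau^2}n\Big\},\\
\alpha=\frac aL,\qquad K=\Big\lceil\frac{L\Delta}{a\gamma^2}\Big\rceil,\qquad \theta=\frac1{n+K+G/\gamma},\qquad P=W^{\lceil\log(1/\theta)/(1-\rho)\rceil}.
\end{gather*}
Let $R=2^J$ be the largest power of two not exceeding $\min\{K,1+\sigma/\gamma\}$. The numbers of blocks are
\[
b_j=\Big\lceil\frac{R^{1/2}2^{3j/2}+\tau^22^{3j/4}}n\Big\rceil\quad(j<J),\qquad
b_J=\Big\lceil\frac{R^2+\tau^2R^{3/4}+\sigma^2/\gamma^2+\kappa^2R/a^2}n\Big\rceil .
\]
DZOMR is Algorithm \ref{alg:main}, and its bias correction is Algorithm \ref{alg:corr}. All draws are fresh and independent. Every message is one vector in $\R^d$, and the regression is a local convex program.

\begin{algorithm}[ht]
\caption{Decentralized Zeroth-Order Multi-Radius method (DZOMR)}\label{alg:main}
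\For{$k=0,\dots,K-1$}{
 \For{$i=1,\dots,n$ in parallel}{
  \For{each $j\in\{0,\dots,J\}$ such that $2^j$ divides $k$}{
   Draw $b_j$ blocks\;
   If $j<J$, set $y_{i,j}$ to the mean of $\tilde\nabla_i(x_i^k,r_j;\cB)-\tilde\nabla_i(x_i^{k_{j+1}},r_{j+1};\cB)$ over them\;
   If $j=J$, set $y_{i,J}$ to the mean of $\tilde\nabla_i(x_i^k,r_J;\cB)$ over them\;
  }
  Draw $\chi_i^k\sim\mathrm{Bernoulli}(q)$\;
  If $\chi_i^k=1$, obtain $g_i^k$ from Algorithm \ref{alg:corr} at $x_i^k$; otherwise set $g_i^k=0$\;
  $m_i^k=\sum_{j=0}^Jy_{i,j}+q^{-1}\chi_i^kg_i^k$\;
 }
 $x^{k+1}=(P\otimes I_d)(x^k-\alpha m^k)$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Bias correction at node $i$ and point $x$}\label{alg:corr}
Set $p=2\tau^2$, $M=\lceil d\tau^4e^{2p}\rceil$ and $B=\lceil\tau^4\rceil$\;
\For{$l=1,\dots,M$}{
 Draw $u_l\sim\mathcal U(\mathbb S_{d-1})$, and draw $\xi_{l,s}$ and $v_{l,s}\sim\mathcal U(\mathbb B^d)$ for $s=1,\dots,B$\;
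 $z_l=\frac1B\sum_{s=1}^B\big(\tilde D_tF_i(x;u_l,\xi_{l,s})-\tilde D_tF_i(x+r_0v_{l,s};u_l,\xi_{l,s})\big)$\;
}
\Return the minimizer of least norm of $\sum_{l=1}^M|z_l-\langle g,u_l\rangle|^p$ over $\|g\|\le\tau\gamma$\;
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{as1}
The mixing matrix $W$ of the graph is doubly stochastic, and $\rho:=\|W-\frac1n1_n1_n^\top\|<1$.
\end{assumption}
\begin{assumption}\label{as2}
For almost every $\xi$, the function $F_i(\cdot\,;\xi)$ has an $L$-Lipschitz gradient. Moreover, $\E\nabla F_i(x;\xi)=\nabla f_i(x)$ and $f(\bar x^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as3}
The variances $V_i(x)=\E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2$ satisfy, for all $x$,
\[
\frac1n\sum_{i=1}^nV_i(x)\le\sigma^2+\kappa^2\|\nabla f(x)\|^2 .
\]
\end{assumption}

\begin{remark}
The first two assumptions are also used in \cite{ccw}. That paper further assumes $V_i\le\sigma_0^2\|\nabla f_i\|^2+\sigma_1^2$ and $\|\nabla f_i-\nabla f\|^2\le\sigma_2^2\|\nabla f\|^2+\sigma_3^2$. These imply Assumption \ref{as3} with $\sigma^2=\sigma_1^2+\sigma_0^2\sigma_3^2$ and $\kappa^2=\sigma_0^2(1+\sigma_2^2)$. When $\sigma_0=0$, we need no dissimilarity bound.
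\end{remark}

The main result is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
There are absolute constants $a,c_0,C$ with the following property. Let Assumptions \ref{as1}--\ref{as3} hold, let $0<\epsilon^2\le L\Delta$, and let $\delta\le c_0^2\epsilon^2/L$. Then, for every oracle satisfying \eqref{oracle}, DZOMR achieves
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar x^k)\|^2\le\epsilon^2 .
\]
It evaluates each sample at most four times. The expected number of queries at each node is at most
\begin{equation}\label{queries}
C\left[\frac{dL\Delta\sigma}{n\epsilon^3}+\frac{d\sigma^2}{n\epsilon^2}+\frac{dL\Delta}{n\epsilon^2}\left(n+\kappa^2+\exp\Big(\frac{CdL^2\delta^2}{\epsilon^4}\Big)\right)\right].
\end{equation}
The number of communication rounds is at most $\frac{CL\Delta}{(1-\rho)\epsilon^2}\log\big(n+\frac{L\Delta}{\epsilon^2}+\frac G\epsilon\big)$.
\end{theorem}

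\begin{remark}
If $\tau=1$, the bias of $\nabla f_{i,r_0}$ is at most $\gamma$. Algorithm \ref{alg:corr} can then be omitted, and the query count is deterministic. The number of rounds is $\tilde\cO(\epsilon^{-2})$, against $\cO(dn^{-1}\epsilon^{-3})$ for DZOVR. We do not claim this saving as new: for exact values and bounded variance, it also follows by using coordinate differences in \cite{cwl}.
\end{remark}

\begin{corollary}\label{cor}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\cO(\cdot)$ hide only $L,\Delta,\sigma,\kappa$.
\begin{enumerate}
\item If $\epsilon\le\min\{1/(2n),\sqrt{L\Delta}\}$ and $\delta\le c\,\frac{\epsilon^2}L\min\big\{1,\sqrt{\log(1/\epsilon)/d}\big\}$, then $\cO(dn^{-1}\epsilon^{-3})$ expected queries per node suffice.
\item For every $\delta\ge0$ and $T\ge2d$, at most $T$ expected queries per node give a point $\hat x$ with
\begin{equation}\label{rate}
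\E\|\nabla f(\hat x)\|^2=\cO\left(\Big(\frac d{nT}\Big)^{2/3}+\frac dT+\delta\sqrt{1+\frac d{\log(nT/d)}}\right).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
For $\delta=0$ and $T\ge dn^2$, \eqref{rate} is the rate of \cite[Corollary 1]{ccw}, on every graph. DZOVR with its published parameters does not share the tolerance in part 1. At accuracy $\epsilon\le1/n$, its radii are $t_k=\cO(n\epsilon^2/d^3)$. Take $F_i\equiv f$ and $\|\nabla f(\bar x^0)\|=2\epsilon$. The values $f(\bar x^0\pm t_ku)$ differ by at most $4\epsilon t_k+Lt_k^2=\cO(n\epsilon^3/d^3)$. Errors of that size can make the two replies equal, and then DZOVR never leaves $\bar x^0$.
\end{remark}

\section{Lower Bound}\label{sec:lower}
The last term of \eqref{rate} cannot be improved, even if communication is free and there is no sampling noise. The proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
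Let $d\ge1$, $L,\Delta,\delta>0$ and $Q\ge2d$. Consider any randomized algorithm that makes at most $Q$ queries in expectation, summed over all nodes, on every instance. There is an instance with $F_i\equiv f$ satisfying Assumption \ref{as2}, and an oracle satisfying \eqref{oracle}, on which its output obeys
\[
\E\|\nabla f(\hat x)\|^2\ge c\min\left\{L\Delta,\;L\delta\sqrt{1+\frac d{\log(Q/d)}}\right\}.
\]
With $\log Q$ in place of $\log(Q/d)$, the bound holds even for an oracle that returns the values of one fixed function.
\end{theorem}

\begin{remark}
Taking $Q=nT$ matches the last term of \eqref{rate}, up to the trivial cap of order $L\Delta$. Now take $Q=d\epsilon^{-s}$ with $s$ fixed and $\epsilon$ small. An $\epsilon$-stationary point can then be guaranteed only if
\[
\delta\le C\,\frac{\epsilon^2}L\min\Big\{1,\sqrt{s\log(1/\epsilon)/d}\Big\}.
\]
So the tolerance in Corollary \ref{cor} is optimal, and accepting a larger power of $1/\epsilon$ would gain only a constant factor. The theorem also shows that the condition $\delta=\cO(\epsilon^2/L)$ in Theorem \ref{thm:main} is necessary for any finite budget.
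\end{remark}

\section{Conclusion}\label{sec:end}
The complexity $\cO(dn^{-1}\epsilon^{-3})$ survives adversarial errors in the function values up to order $\epsilon^2\min\{1,\sqrt{\log(1/\epsilon)/d}\}$, and no further. Our lower bound concerns the error term in \eqref{rate}; we prove nothing about the optimality of the other two terms. The constants have not been optimized, and we report no experiments. Finding the best constant in the exponent of \eqref{queries} and adapting to an unknown $\delta$ are left open.

\appendix
\section{Useful Lemmas}
In this appendix the constants $C$ do not depend on $a$ or $c_0$. From Lemma \ref{lem:block} on, the hypotheses of Theorem \ref{thm:main} are in force. They give
\begin{equation}\label{tau}
1\le\tau\le\sqrt d,\qquad \frac\delta t\le\frac{\tau\gamma}{\sqrt d},\qquad \frac{\sqrt d\,\delta}{r_j}\le2^{-j/4}\gamma .
\end{equation}

\begin{lemma}[Known facts]\label{lem:tools}
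Let $u\sim\mathcal U(\mathbb S_{d-1})$.
\begin{enumerate}
\item If $h$ has a Lipschitz gradient, then $\E[d\,D_rh(x;u)u]=\nabla h_r(x)$ \cite{fkm}.
\item If $\psi$ is odd and $\ell$-Lipschitz on $\mathbb S_{d-1}$, then $\|\psi(u)\|_{L^p}\le C\ell\sqrt{p/d}$ for $p\ge2$ \cite[Theorem 5.1.4]{vershynin}.
\item For $M$ i.i.d.\ points in $\R^d$, the supremum over half-spaces of the absolute difference between empirical and true probability has expectation at most $C\sqrt{d/M}$ \cite[Theorem 8.3.23]{vershynin}.
\item If $\zeta$ is a standard Gaussian vector conditioned on a convex set of positive measure, then $\Prob(|\langle y,\zeta-\E\zeta\rangle|\ge s)\le2\exp(-s^2/(2\|y\|^2))$.
\end{enumerate}
\end{lemma}
For part 4, every exponential tilt of the law of $\zeta$ is a shifted Gaussian conditioned on the same set. Its covariance is at most the identity by the Brascamp--Lieb inequality \cite{bl}. Hence the log-Laplace transform of $\langle y,\zeta\rangle$ has second derivative at most $\|y\|^2$, and Chernoff's bound applies.

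\begin{lemma}\label{lem:block}
For fixed $x,x'$ and $r,r'>0$, we have $\E\hat\nabla_i(x,r;\cB)=\nabla f_{i,r}(x)$ and
\begin{align}
\|\tilde\nabla_i(x,r;\cB)-\hat\nabla_i(x,r;\cB)\|&\le\sqrt d\,\delta/r,\label{b1}\\
\E\|\hat\nabla_i(x,r;\cB)-\nabla f_i(x)\|^2&\le C\big(V_i(x)+L^2r^2\big),\label{b2}\\
\E\|\hat\nabla_i(x,r;\cB)-\hat\nabla_i(x',r';\cB)\|^2&\le CL^2\big(\|x-x'\|^2+r^2+r'^2\big).\label{b3}
\end{align}
\end{lemma}
\begin{proof}
Each $u_l$ is uniform on the sphere, so the mean is given by Lemma \ref{lem:tools}(1). The errors change each of the $d$ orthonormal coefficients by at most $\delta/r$, which proves \eqref{b1}. For an $L$-smooth $h$ and $u\in\mathbb B^d$,
\begin{equation}\label{lip}
\|\nabla_uD_rh(x;u)-\nabla h(x)\|=\Big\|\frac{\nabla h(x+ru)+\nabla h(x-ru)}2-\nabla h(x)\Big\|\le Lr .
\end{equation}
By Parseval's identity, the left side of \eqref{b2} equals $d\,\E\psi(u)^2$, where $\psi(u)=D_rF_i(x;u,\xi)-\langle\nabla f_i(x),u\rangle$. Given $\xi$, this function is odd. By \eqref{lip}, its Lipschitz constant is at most $\|\nabla F_i(x;\xi)-\nabla f_i(x)\|+Lr$. Lemma \ref{lem:tools}(2) gives \eqref{b2}. The same argument gives \eqref{b3}, with $\psi(u)=D_rF_i(x;u,\xi)-D_{r'}F_i(x';u,\xi)$ and Lipschitz constant $L(\|x-x'\|+r+r')$.
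\end{proof}

\begin{lemma}\label{lem:corr}
Fix $x$ and let $g^*=\nabla f_i(x)-\nabla f_{i,r_0}(x)$. Then $\|g^*\|\le\tau\gamma$. There is a random variable $Z$, determined by $x$ and the draws of Algorithm \ref{alg:corr}, such that $\E Z^2\le C\gamma^2$ and the output $g$ satisfies $\|g-g^*\|\le Z$ for every choice of oracle errors.
\end{lemma}
\begin{proof}
We first bound the residuals at $g^*$. Let
\[
H_l(\cdot)=\frac1B\sum_{s=1}^B\big(F_i(\cdot\,;\xi_{l,s})-F_i(\cdot+r_0v_{l,s};\xi_{l,s})\big).
\]
This function is $2L$-smooth and independent of $u_l$. Its gradient at $x$ averages $B$ i.i.d.\ vectors with mean $g^*$ and norm at most $Lr_0=\tau\gamma$. In particular $\|g^*\|\le\tau\gamma$.

The variable $\|\nabla H_l(x)-g^*\|$ has mean at most $\tau\gamma/\sqrt B$. Replacing one of the $B$ vectors changes it by at most $2\tau\gamma/B$. By the bounded differences inequality, its $L^p$ norm is at most $C\tau\gamma\sqrt{p/B}\le C\gamma$.

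Put $\psi_l=D_tH_l(x;u_l)-\langle g^*,u_l\rangle$. As a function of $u_l$ it is odd, and by \eqref{lip} its Lipschitz constant is at most $2\gamma+\|\nabla H_l(x)-g^*\|$. Applying Lemma \ref{lem:tools}(2) conditionally on $H_l$ gives
\[
\|\psi_l\|_{L^p}\le C\gamma\sqrt{p/d}\le C\tau\gamma/\sqrt d .
\]
By \eqref{tau}, $|z_l-\langle g^*,u_l\rangle|\le|\psi_l|+2\tau\gamma/\sqrt d$. Since $g^*$ is feasible and $g$ is optimal, the triangle inequality yields
\begin{equation}\label{fit}
\Big(\frac1M\sum_l|\langle g-g^*,u_l\rangle|^p\Big)^{1/p}\le2Y,\qquad Y:=\Big(\frac1M\sum_l|\psi_l|^p\Big)^{1/p}+\frac{2\tau\gamma}{\sqrt d}.
\end{equation}
Here $\|Y\|_{L^2}\le\|Y\|_{L^p}\le C\tau\gamma/\sqrt d$.

We bound the left side of \eqref{fit} from below by the small-ball method \cite{mendelson}. Write $u=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. The events $|\zeta_1|\ge\tau$ and $\sum_{l\ge2}\zeta_l^2\le2d$ are independent, and the second has probability at least $1/2$. When both occur, $\zeta_1^2/\|\zeta\|^2\ge\tau^2/(\tau^2+2d)\ge\tau^2/(4d)$. By rotation invariance, every unit vector $e$ satisfies
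\[
\Prob\Big(|\langle e,u\rangle|\ge\frac\tau{2\sqrt d}\Big)\ge\Prob(\zeta_1\ge\tau)\ge e^{-2\tau^2}=e^{-p}.
\]
The last inequality holds at $\tau=1$, and persists because the Gaussian hazard rate is at most $\tau+1/\tau\le4\tau$.

Let $\mathcal A$ be the event that, for every unit vector, at least $\frac12e^{-p}M$ of the $u_l$ have inner product at least $\tau/(2\sqrt d)$ with it in absolute value. The set in question is a disjoint union of two half-spaces. Lemma \ref{lem:tools}(3) and Markov's inequality therefore give
\[
\Prob(\mathcal A^c)\le Ce^p\sqrt{d/M}\le C\tau^{-2}.
\]
On $\mathcal A$, the left side of \eqref{fit} is at least
\[
\big(\tfrac12e^{-p}\big)^{1/p}\frac\tau{2\sqrt d}\|g-g^*\|\ge\frac\tau{8\sqrt d}\|g-g^*\|.
\]
On $\mathcal A^c$ we still have $\|g-g^*\|\le2\tau\gamma$. Thus $Z=16\sqrt d\,Y/\tau+2\tau\gamma\mathbf 1_{\mathcal A^c}$ has the required properties.
\end{proof}

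For the sequences generated by Algorithm \ref{alg:main}, define
\begin{align*}
\Gamma&=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar x^k)\|^2,& \Lambda&=\frac1K\sum_{k=0}^{K-1}\E\|\bar m^k\|^2,\\
S&=\frac{L^2}{nK}\sum_{k=0}^{K-1}\E\|x^{k+1}-x^k\|^2,& X&=\frac{L^2}{nK}\sum_{k=0}^{K}\E\|x^k_\perp\|^2,
\end{align*}
and put $\Theta=\gamma^2+S+X+a^2\Gamma$. Assumption \ref{as2} implies
\begin{equation}\label{var}
V_i(x)\le2V_i(x')+2L^2\|x-x'\|^2 .
\end{equation}
By \eqref{var}, Lemma \ref{lem:block} and induction on $k$, all iterates have finite second moments. Hence the quantities above are finite.

\begin{lemma}\label{lem:err}
The gradient estimates satisfy
\[
\frac1K\sum_{k=0}^{K-1}\E\|\bar m^k-\nabla f(\bar x^k)\|^2\le C\Theta,\qquad
\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\E\|m_i^k-\nabla f_i(x_i^k)\|^2\le Cn\Theta .
\]
\end{lemma}
\begin{proof}
The vector $y_{i,j}$ in use at iteration $k$ was computed at iteration $k_j$. Let $\hat y_{i,j}^k$ be the value it would have had with exact replies, at the same points and with the same blocks. Put $N_{i,j}^k=\hat y_{i,j}^k-\E[\hat y_{i,j}^k\mid\cF_{k_j}]$. Since $(k_j)_{j+1}=k_{j+1}$, these conditional means are the terms of \eqref{telescope}. Write $g_i^{*k}=\nabla f_i(x_i^k)-\nabla f_{i,r_0}(x_i^k)$. Then
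\begin{equation}\label{split}
m_i^k-\nabla f_i(x_i^k)=\underbrace{\sum_{j=0}^JN_{i,j}^k+\Big(\frac{\chi_i^k}q-1\Big)g_i^{*k}}_{=:N_i^k}+\sum_{j=0}^J(y_{i,j}-\hat y_{i,j}^k)+\frac{\chi_i^k}q\big(g_i^k-g_i^{*k}\big).
\end{equation}

\emph{Oracle errors.} By \eqref{b1} and \eqref{tau}, the middle sum has norm at most $2\gamma\sum_{j\ge0}2^{-j/4}\le13\gamma$.

\emph{Correction errors.} We may suppose that the draws of Algorithm \ref{alg:corr} are made whether or not it is called. By Lemma \ref{lem:corr}, the last term of \eqref{split} has norm at most $\chi_i^kZ_i^k/q$. Given $\cF_k$, these upper bounds are independent over $i$, because they do not involve the current replies. Each has conditional mean at most $C\gamma$ and conditional second moment at most $C\gamma^2/q\le Cn\gamma^2$. Their average over $i$ thus has second moment at most $C\gamma^2$.

\emph{Sampling errors.} Fix $k$. Each summand of each $N_i^k$ has mean zero given the history before its own iteration and all other draws of that iteration. These summands are therefore pairwise orthogonal in $L^2$, across both levels and nodes. It follows that
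\[
\mathcal V:=\frac1K\sum_k\E\|\bar N^k\|^2=\frac1{n^2K}\sum_{k,i}\E\|N_i^k\|^2,
\]
and we can bound the contributions to $\mathcal V$ one at a time. The Bernoulli terms contribute at most $(q^{-1}-1)\tau^2\gamma^2/n\le\gamma^2$.

For $j<J$, we have $k_j-k_{j+1}\in\{0,2^j\}$. A given step lies between $k_{j+1}$ and $k_j$ for at most $2^j$ values of $k$. By Cauchy--Schwarz,
\[
\sum_{k<K}\|x^{k_j}-x^{k_{j+1}}\|^2\le4^j\sum_{k<K}\|x^{k+1}-x^k\|^2 .
\]
By \eqref{b3}, level $j$ contributes at most
\[
\frac C{nb_j}\big(4^jS+2^{j/2}\tau^2\gamma^2\big)\le C\big((2^j/R)^{1/2}S+2^{-j/4}\gamma^2\big).
\]
The sum over $j<J$ is at most $C(S+\gamma^2)$.

For level $J$, use \eqref{b2}, then \eqref{var} with $x'=\bar x^{k_J}$, and then Assumption \ref{as3}. Each value of $k_J$ occurs at most $R$ times, so the contribution is at most
\[
\frac C{nb_J}\big(\sigma^2+\kappa^2R\,\Gamma+RX+R^{1/2}\tau^2\gamma^2\big)\le C(\gamma^2+a^2\Gamma+X).
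\]
Hence $\mathcal V\le C\Theta$.

The three estimates, inserted in \eqref{split}, prove the second claim. They also bound the time average of $\E\|\bar m^k-\frac1n\sum_i\nabla f_i(x_i^k)\|^2$ by $C\Theta$. The first claim follows because
\[
\Big\|\frac1n\sum_i\nabla f_i(x_i^k)-\nabla f(\bar x^k)\Big\|^2\le\frac{L^2}n\|x_\perp^k\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cons}
We have $X\le Ca^2\Theta$ and $S\le a^2\Lambda+4X$.
\end{lemma}
\begin{proof}
The matrix $P$ is doubly stochastic, and $\|P-\frac1n1_n1_n^\top\|\le\theta\le\frac12$. Thus $\bar x^{k+1}=\bar x^k-\alpha\bar m^k$ and
\[
\|x_\perp^{k+1}\|^2\le\tfrac12\|x_\perp^k\|^2+2\theta^2\alpha^2\|m^k\|^2 .
\]
Since $x_\perp^0=0$, summing gives $X\le\frac{4a^2\theta^2}{nK}\sum_{k<K}\E\|m^k\|^2$. Moreover,
\[
\|m_i^k\|\le\|\nabla f_i(\bar x^0)\|+L\|x_i^k-\bar x^0\|+\|m_i^k-\nabla f_i(x_i^k)\|,
\]
and $\frac{L^2}n\E\|x^k-x^0\|^2\le K^2S$ by Cauchy--Schwarz. Lemma \ref{lem:err} and the choice of $\theta$ now give
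\[
X\le12a^2\theta^2\big(G^2+K^2S+Cn\Theta\big)\le Ca^2\Theta .
\]
The bound on $S$ follows from the orthogonal decomposition $x^{k+1}-x^k=-\alpha1_n\otimes\bar m^k+(x_\perp^{k+1}-x_\perp^k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Smoothness of $f$ and $\alpha L\le\frac12$ give
\[
f(\bar x^{k+1})\le f(\bar x^k)-\frac\alpha2\|\nabla f(\bar x^k)\|^2-\frac\alpha4\|\bar m^k\|^2+\frac\alpha2\|\bar m^k-\nabla f(\bar x^k)\|^2 .
\]
Sum over $k$, and use $\Delta/(\alpha K)\le\gamma^2$ and Lemma \ref{lem:err}. This yields
\begin{equation}\label{descent}
\Gamma+\tfrac12\Lambda\le2\gamma^2+C\Theta .
\end{equation}
By Lemma \ref{lem:cons}, $\Theta\le\gamma^2+a^2(\Gamma+\Lambda)+Ca^2\Theta$. For a small absolute constant $a$, this implies $\Theta\le2\gamma^2+2a^2(\Gamma+\Lambda)$. Insert this in \eqref{descent}, and decrease $a$ so that the coefficient of $\Gamma+\Lambda$ on the right is at most $\frac12$. We obtain $\Gamma\le C\gamma^2=Cc_0^2\epsilon^2$. A small absolute constant $c_0$ gives $\Gamma\le\epsilon^2$.

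With $a$ and $c_0$ fixed, $K\le CL\Delta/\epsilon^2$. Each sample is used in at most two central differences, hence in at most four queries. Level $j$ is computed at most $2K/2^j$ times, with at most $4db_j$ queries each time. The levels therefore cost each node at most
\[
8dK\sum_{j=0}^J2^{-j}b_j\le CdK\Big[1+\frac1n\Big(R+\tau^2+\kappa^2+\frac{\sigma^2}{\gamma^2R}\Big)\Big]
\]
queries. By the choice of $R$,
\[
R\le1+\frac\sigma\gamma,\qquad \frac{K\sigma^2}{\gamma^2R}\le\frac{2\sigma^2}{\gamma^2}+\frac{2K\sigma}\gamma .
\]
The corrections cost each node, in expectation,
\[
4qKMB\le\frac{CdK}n\tau^{10}e^{4\tau^2}\le\frac{CdK}ne^{5\tau^2}.
\]
Since $\tau^2\le1+dL^2\delta^2/(c_0\epsilon)^4$, these bounds add up to \eqref{queries}. Finally, each iteration uses $\lceil\log(1/\theta)/(1-\rho)\rceil$ rounds. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
For part 1, a small $c$ ensures that $\delta\le c_0^2\epsilon^2/L$ and that the exponential in \eqref{queries} is at most $1/\epsilon$. Also $n\le1/\epsilon$, so every term is $\cO(dn^{-1}\epsilon^{-3})$.

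For part 2, put $N=nT/d\ge2$ and
\[
\epsilon^2=A\Big(N^{-2/3}+\frac nN+L\delta\sqrt{1+d/\log N}\Big),
\]
where $A\ge1$ depends only on $L,\Delta,\sigma,\kappa$. If $\epsilon^2>L\Delta$, return $\bar x^0$, which satisfies $\|\nabla f(\bar x^0)\|^2\le2L\Delta$. Otherwise, note that $\delta\le\epsilon^2/(AL)$ and $dL^2\delta^2/\epsilon^4\le A^{-2}\log N$. For large $A$, Theorem \ref{thm:main} applies and its exponential is at most $N^{1/3}$. The bound \eqref{queries} becomes
\[
\cO\Big(\frac dn\big(\epsilon^{-3}+n\epsilon^{-2}+N^{1/3}\epsilon^{-2}\big)\Big)=\cO(T/A),
\]
which is at most $T$ for large $A$. Take $\hat x=\bar x^k$ with $k$ uniform on $\{0,\dots,K-1\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\textbf{The instances.} Hiding a function inside the error band by concentration of measure is an idea from \cite{risteski,jin}, and \cite{jin} also uses periodic instances. We take a family that is linear in its parameter, so that the posterior stays log-concave.

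For $A>0$, put $\omega=\sqrt{L/A}$. For $\zeta=(\zeta_1,\dots,\zeta_d)$ with each $\zeta_l$ in the unit disc of $\R^2$, let
\[
f_\zeta(x)=A\sum_{l=1}^d\big\langle\zeta_l,(\cos\omega x_l,\sin\omega x_l)\big\rangle .
\]
The Hessian is diagonal with entries bounded by $L$, and $|f_\zeta|\le Ad$. So Assumption \ref{as2} holds if $Ad\le\Delta/2$. For fixed $x$, the map $\zeta\mapsto f_\zeta(x)$ is linear with norm $A\sqrt d$.

Draw $\zeta$ from the standard Gaussian law conditioned on the product of the discs. For fixed $x$,
\[\|\nabla f_\zeta(x)\|^2=LA\sum_{l=1}^dY_l^2,\qquad Y_l=\big\langle\zeta_l,(-\sin\omega x_l,\cos\omega x_l)\big\rangle .
\]
The $Y_l$ are independent, and their common density is bounded and does not depend on $x$. A ball of radius $\sqrt{c_1d}$ in $\R^d$ has volume at most $(2\pi ec_1)^{d/2}$. Hence there is an absolute constant $c_1>0$ with
\begin{equation}\label{small}
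\sup_x\Prob\big(\|\nabla f_\zeta(x)\|^2\le c_1LAd\big)\le e^{-4d}.
\end{equation}
Let $\mathcal S$ be the event $\|\nabla f_\zeta(\hat x)\|^2\le c_1LAd$. If $\Prob(\mathcal S)\le\frac12$, then some fixed $\zeta$ has $\E\|\nabla f_\zeta(\hat x)\|^2\ge c_1LAd/2$. It remains to see how large $Ad$ can be. Put $\nu=\delta^2/(2A^2d)$ and $N=Q/d$.

\textbf{An oracle that always returns zero.} This oracle is admissible if $Ad\le\delta$. The output is then independent of $\zeta$, and \eqref{small} gives $\Prob(\mathcal S)\le\frac12$.

\textbf{An adaptive rounding oracle.} Suppose instead that $Ad\le\frac\delta2\sqrt{d/\log(6N)}$, that is, $\nu\ge2\log(6N)$. List the queries of all nodes in one sequence. Before each query $x$, let $\mathcal K$ be the set of parameters consistent with the previous replies. Let $\mu$ be the mean of $f_\zeta(x)$ under the Gaussian law conditioned on $\mathcal K$. The oracle returns
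\[
\mu+2\delta\,\Xi,\qquad \Xi=\Big\lfloor\frac{f_\zeta(x)-\mu}{2\delta}+\frac12\Big\rfloor .
\]
This reply satisfies \eqref{oracle}. It intersects $\mathcal K$ with a slab, so $\mathcal K$ stays convex. Almost surely $\mathcal K$ has positive measure; on the exceptional event the oracle may reply exactly.

Given the algorithm's random seed and the previous replies, $\zeta$ is a standard Gaussian conditioned on $\mathcal K$. By Lemma \ref{lem:tools}(4), conditionally on this information and for every integer $l\ge1$,
\[
\Prob(|\Xi|\ge l)\le\Prob\big(|f_\zeta(x)-\mu|\ge l\delta\big)\le2e^{-l\nu}.
\]
Use $-s\log s\le1-s$ for the atom at zero, and $-s\log s\le\sqrt s$ for the other atoms. Since $\nu\ge2$, the conditional entropy of $\Xi$ is at most
\[
2e^{-\nu}+2\sqrt2\sum_{l\ge1}e^{-l\nu/2}\le6e^{-\nu/2}\le\frac1N .
\]
Pad the sequence of replies with a dummy symbol after the algorithm stops. Whether it has stopped is determined by the seed and the earlier replies. By the chain rule, the entropy of the whole sequence given the seed is at most $1/N$ times the expected number of queries, hence at most $d$. The seed is independent of $\zeta$, so the mutual information satisfies $I(\zeta;\hat x)\le d$.

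Under the product of the laws of $\zeta$ and $\hat x$, the event $\mathcal S$ has probability at most $e^{-4d}$ by \eqref{small}. Data processing for relative entropy gives
\[
d\ge I(\zeta;\hat x)\ge4d\,\Prob(\mathcal S)-\log2,
\]
and therefore $\Prob(\mathcal S)\le\frac12$.

One of the two oracles applies with
\[
Ad=\min\Big\{\frac\Delta2,\ \max\Big\{\delta,\frac\delta2\sqrt{\frac d{\log(6N)}}\Big\}\Big\}.
\]
Since $\log(6N)\le4\log N$ for $N\ge2$, the first claim follows.

\textbf{A fixed function.} Replace the rounding oracle by the function $f_\zeta\mathbf 1\{|f_\zeta|>\delta\}$, and suppose $\nu\ge\log(128Q)$. Compare the run with the one in which every reply is zero. The queries of the latter are independent of $\zeta$, and $\E\zeta=0$. By Lemma \ref{lem:tools}(4), the two runs differ within the first $8Q$ queries with probability at most $16Qe^{-\nu}\le\frac18$. The actual run makes more than $8Q$ queries with probability at most $\frac18$. Outside these two events, its output is that of the zero run. Thus \eqref{small} gives $\Prob(\mathcal S)\le\frac14+e^{-4}\le\frac12$.

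The condition on $\nu$ allows $Ad=\delta\sqrt{d/(2\log(128Q))}$. Combining this with the zero oracle and the cap $\Delta/2$ as before, and using $\log(128Q)\le8\log Q$, proves the second claim. \qed

\end{document}
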